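\documentclass{llncs}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\EXPTIME}{\textsc{exptime}}
\newcommand{\EXPSPACE}{\textsc{expspace}}
\newcommand{\PSPACE}{\textsc{pspace}}
\newcommand{\zero}{Player~0}
\newcommand{\one}{Player~1}
\newcommand{\Tower}{\mathit{Tower}}
\newcommand{\push}{\mathit{push}}
\newcommand{\pop}{\mathit{pop}}
\newcommand{\st}[1]{\mathit{#1}}
\newcommand{\Ret}{\mathit{Ret}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\EX}{\mathsf{EX}}
\newcommand{\AG}{\mathsf{AG}}
\newcommand{\eps}{\varepsilon}

\title{Games on Higher Order Pushdown Automata\\ Are Hard with Two Alternations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
For every $k\geq2$, we show that reachability games on Higher Order Pushdown
Automata of level $k$ are $k$-\EXPTIME\ hard even if the turn passes from one
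player to the other at most twice in a play. Two is optimal: with at most one
alternation, reachability and parity games are $(k-1)$-\EXPTIME\ complete.
Our construction also shows that model checking the logic EF is $k$-\EXPTIME\
complete at each level $k\geq2$, already for a fixed formula, and also for a
fixed automaton.
\end{abstract}

\section{Introduction}

A Higher Order Pushdown Automaton works with a store made of nested stacks,
and the depth $k$ of the nesting is its level. Without an input it is called a
Higher Order Pushdown System ($k$-HPDS). Engelfriet~\cite{Eng} showed that
reachability in a $k$-HPDS is $(k-1)$-\EXPTIME\ complete. A second player
costs one more exponential: Cachat~\cite{Cac} solved parity games on $k$-HPDS
in $k$-\EXPTIME, and Cachat and Walukiewicz~\cite{CW} proved that reachability
games are $k$-\EXPTIME\ hard. The upper bound was later extended to
collapsible pushdown systems~\cite{HMOS}, and another proof of the lower bound
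is given in~\cite{BCHMOS}. In the games built in these lower bound proofs, the
players take turns an unbounded number of times.

The same feature separates the known results on model checking. Hague and
To~\cite{HT} showed that CTL is $k$-\EXPTIME\ complete over $k$-HPDS. A formula
of its fragment EF can switch only a bounded number of times between
existential and universal choices. For EF they obtained $(k-1)$-\EXPSPACE\
hardness, and to our knowledge the gap up to $k$-\EXPTIME\ has remained open.
Level~1 suggests that bounding alternation should help: there EF is \PSPACE\
complete~\cite{BEM,Wal00}, while CTL and games are \EXPTIME\
complete~\cite{Wal00,Wal01}. See also~\cite{LSL} on pushdown automata with
bounded alternation.

We show that level~1 is an exception. For each $k\geq2$, reachability games on
$k$-HPDS are $k$-\EXPTIME\ hard with only \emph{two} alternations: \zero\
moves for a while, then \one, and then \zero\ makes one last choice. With
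\emph{one} alternation even parity games are in $(k-1)$-\EXPTIME, so by the
time hierarchy theorem the number two cannot be lowered. We also close the gap
for EF, which turns out to be $k$-\EXPTIME\ complete for $k\geq2$. Hardness
holds for one formula with three modalities, the same for all these levels.

Three ingredients of the lower bound are known. From~\cite{Eng} we take the
trade-off between levels and work space, and the use of one extra level to
traverse a computation tree depth first. From~\cite{CW} we take the numbering
of tape cells by counters, and the copying of the store to compare two cells.
Writing a whole computation first and checking it afterwards is the usual way
to prove hardness for EF~\cite{BEM,HT}. The obstacle is that a depth first
traversal erases what it has written, so that nothing is left to check. We
therefore run the traversal at level $k-1$, and use level $k$ to keep a
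snapshot of each of its steps. Only $k-2$ levels remain for the simulated
machine, but the final check is strong enough to give that machine an
exponential tape, and this makes up for the loss.

Section~\ref{sec:def} contains the definitions. Section~\ref{sec:rec}
introduces the machines that we simulate and the words that encode their
steps. The lower bound is proved in Section~\ref{sec:low} and applied to EF in
Section~\ref{sec:ef}. Section~\ref{sec:up} solves games with one alternation.
Standard facts on games, such as determinacy, can be found in~\cite{GTW}.

\section{Definitions: HPDS, Game, Alternation}\label{sec:def}

\subsection{Higher Order Pushdown System}

Let $\Gamma$ be a finite alphabet with a distinguished letter $\bot$. A
\emph{$0$-store} is a letter. For $j\geq1$, a \emph{$j$-store} is a nonempty
sequence $[s_1]\cdots[s_l]$ of $(j-1)$-stores; its \emph{length} is $l$ and its
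top is on the right. We write $1$-stores as words. If $s$ is a possibly empty
sequence of $(j-1)$-stores, then $s[t]$ is $s$ with $t$ added on top. The
$j$-store that contains just one letter, $\bot$, is denoted $\bot_j$.

The operations of level $0$ are $\st{skip}$, which does nothing, and
$\st{rew}_\gamma$, which replaces the topmost letter by $\gamma$. The
operations of level $j\geq1$ act on the topmost $j$-store: $\push_j$ duplicates
its top element, and $\pop_j$ removes that element. The latter is undefined if
there is only one element. To \emph{push $\gamma$} is to perform $\push_1$ and
then $\st{rew}_\gamma$.

A \emph{$k$-HPDS} consists of a finite set $P$ of control states, an alphabet
$\Gamma$, and a finite set of rules $(p,\gamma,p',\theta)$, where $\theta$ is
an operation of level at most $k$. A \emph{configuration} is a pair $(p,s)$ of
a state and a $k$-store. The rule above leads from $(p,s)$ to $(p',\theta(s))$
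if the topmost letter of $s$ is $\gamma$ and $\theta(s)$ is defined. The
initial configuration is $(p_0,\bot_k)$ for a given state $p_0$. Note that a
$0$-HPDS has finitely many configurations.

\subsection{Game and Alternation}

In a \emph{game of level $k$}, each state of a $k$-HPDS belongs to \zero\ or to
\one. The owner of the current state chooses the next move, and loses if there
is none. In a \emph{reachability game}, \zero\ wins as soon as a target state
is entered, and he loses the infinite plays that avoid the target. In a
\emph{parity game}, each state $p$ has a priority $\Omega(p)\in\mathbb N$. An
infinite path is \emph{even} if the least priority that occurs infinitely often
on it is even, and these are the infinite plays won by \zero. Reachability
games are a special case: give each target state only a loop and priority~$0$,
and give the other states priority~$1$. To \emph{solve} a game is to decide who
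wins from the initial configuration.

\begin{definition}
A game has \emph{at most $a$ alternations} if its states are partitioned into
\emph{phases} $Q_0,\dots,Q_a$, each belonging entirely to one player, and no
rule leads from $Q_i$ to $Q_j$ with $j<i$.
\end{definition}

If one only knows that the turn changes at most $a$ times in every play, this
form is obtained by counting the changes in the control state.

In~\cite{CW} stores may be empty, there is no rewriting, and the initial store
is arbitrary. The two presentations simulate each other with polynomial
overhead. A move is replaced by several moves of the same player, so the number
of alternations does not change.

Let $\Tower(0,n)=n$ and $\Tower(j+1,n)=2^{\Tower(j,n)}$. The class
$k$-\EXPTIME\ is deterministic time $\Tower(k,n^{O(1)})$. The level $k$ is
always fixed, and hardness refers to polynomial time reductions.

\section{Machines and Records}\label{sec:rec}

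\subsection{Alternating Machines with a Store}

We start from Engelfriet's characterization of alternating auxiliary iterated
pushdown automata. The case $m=0$, where the store can be omitted, is due to
Chandra, Kozen and Stockmeyer~\cite{CKS}.

\begin{theorem}[\cite{Eng}]\label{thm:eng}
Let $m\geq0$ and $f(n)\geq\log n$. The alternating Turing machines that have
work space $f(n)$, and in addition an $m$-store of unrestricted size, accept
exactly the languages in
$\bigcup_{d>0}\mathrm{DTIME}(\Tower(m+1,d\,f(n)))$.
\end{theorem}

Fix $k\geq2$ and a $k$-\EXPTIME\ complete language over an alphabet $A$. Since
$\Tower(k,y)=\Tower(k-1,2^y)$, this language is accepted by an alternating
machine $M$ with exponential work space and a $(k-2)$-store. For $k=2$ we take
$M$ without a store, and all mentions of its store are to be ignored.

We use a standard normal form. The machine has one tape, which initially holds
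the input $x$. It uses at most $N=2^n$ cells, where $n$ is polynomial in $|x|$
and $N\geq|x|+2$. An \emph{instruction} $\delta$ has a source state and a target
state. It may test and rewrite the scanned cell, move the head, and test the
topmost letter of the store, and it applies one operation $\theta_\delta$ of
level at most $k-2$. Each state is accepting, existential or universal. A
universal state is the source of exactly two instructions, which are always
applicable and change only the state. An \emph{agenda} for a state $z$ is
\begin{itemize}
\item the empty list, if $z$ is accepting;
\item a list of any one instruction with source $z$, if $z$ is existential;
\item the list of the two instructions with source $z$, if $z$ is universal.
\end{itemize}
Thus $M$ accepts $x$ iff there is a finite tree of configurations, rooted in
the initial one, in which the children of each node are obtained by applying
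the instructions of an agenda for its state.

Let $Z$ be the set of states of $M$, let $\Sigma$ be its tape alphabet, and put
$\Lambda=\Sigma\cup(Z\times\Sigma)$. A \emph{tape configuration} is a word over
$\Lambda$ with exactly one letter from $Z\times\Sigma$. The initial one is
$c_x=(z_0,\triangleright)\,x\,\Box^{N-|x|-1}$, where $\triangleright$ is an end
marker and $\Box$ is the blank.

A \emph{cell} is a letter of $C=\Lambda\times\Lambda$. Its two components are
called \emph{old} and \emph{new}, so a word over $C$ has an old track and a new
track. Let $K_\delta\subseteq C^+$ consist of the words whose old track is a
tape configuration that the tape part of $\delta$ transforms into the new
track. Let $K_{\st{init}}$ consist of the words whose new track is in
$(z_0,\triangleright)A^*\Box^+$. No length is prescribed, so these languages are
regular and do not depend on $x$.

\subsection{Records}

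Let $B=\{0,1\}$. Let $T$ be the alphabet whose letters are the lists of at most
two instructions, with or without a \emph{root mark}, and let $T_{\st{root}}$
be the set of marked letters. Our alphabet $\Gamma$ is the disjoint union of
$B$, $C$, $T$, $\{\#\}$ and the store alphabet of $M$, which we take to be
$\{\bot\}$ if $k=2$.

\begin{definition}
A \emph{record} is a word
\[
 \#\ \ell_r\sigma_r\ \cdots\ \ell_1\sigma_1\ \ell_0\sigma_0\ \tau
\]
with $r\geq0$, \emph{counters} $\ell_i\in B^*$, cells $\sigma_i\in C$, and
$\tau\in T$. Its \emph{content} is $\sigma_0\cdots\sigma_r$, and its tracks are
those of its content. The record is \emph{proper} if
\begin{itemize}
\item $r=N-1$, and each $\ell_i$ is the number $i$ written with $n$ bits, the
least significant one on the right;
\item in case $\tau\in T_{\st{root}}$, the new track of
$\sigma_1\cdots\sigma_{|x|+1}$ is $x\Box$.
\end{itemize}
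\end{definition}

A \emph{pattern} is a sequence $A_1\cdots A_h$ of subsets of $\Gamma$, where a
letter stands for a singleton. It \emph{occurs} in a word if that word has a
factor $\gamma_1\cdots\gamma_h$ with $\gamma_i\in A_i$ for all $i$. Write
$\bar b=1-b$. Let $\Pi_x$ consist of the following patterns, for all $b\in B$
and $0\leq j<n$:
\begin{enumerate}
\item $B^{n+1}$ and $(C\cup\{\#\})\,B^j\,C$;
\item $1\,B^j\,C\,T$, \ $\#\,B^j\,0$, \ and $C\,1^n\,C$;
\item $b\,B^j\,C\,B^{n-1-j}\,b\,1^j\,C$;
\item $b\,B^j\,C\,B^{n-1-j}\,\bar b\,B^{j-1-i}\,0\,B^i\,C$, for $0\leq i<j$;
\item $C_i\,(B^nC)^i\,T_{\st{root}}$, for $1\leq i\leq|x|+1$, where $C_i$ is
the set of cells whose new letter is not the $i$-th letter of $x\Box$.
\end{enumerate}
The set $\Pi_x$ is computable in polynomial time. In all these patterns, $\#$
is allowed only at the leftmost position.

\begin{lemma}\label{lem:pat}
A record is proper iff no pattern of $\Pi_x$ occurs in it.
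\end{lemma}

\begin{proof}
The patterns of item~1 are absent iff all counters have length $n$. Assume that
this is so. The patterns of item~2 are absent iff $\ell_0=0^n$, $\ell_r=1^n$,
and no other counter is $1^n$. Adding one to a number modulo $N$ flips bit $j$
exactly when all lower bits are $1$. Item~3 describes a bit that should flip
from $\ell_h$ to $\ell_{h+1}$ and does not. Item~4 describes one that flips and
should not. So these patterns are absent iff $\ell_{h+1}\equiv\ell_h+1$ modulo
$N$ for all $h<r$. Hence the absence of items 1--4 is equivalent to the first
condition of properness. Given that condition, the absence of item~5 is
equivalent to the second.\qed
\end{proof}

\section{Encoding Machines with Two Alternations}\label{sec:low}

We build a reachability game on a $k$-HPDS $H_x$. In phase $Q_0$, \zero\
traverses what he claims is an accepting computation tree. In phase $Q_1$,
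\one\ points at an error. In phase $Q_2$, \zero\ may refute the objection. The
only target state is $\st{goal}\in Q_2$.

\subsection{The Traversal}

A node of the tree is represented by a \emph{frame}, and a path by a
$(k-1)$-store. If $k\geq3$, the frame for a store $u$ of $M$ and a record $R$
is the $(k-2)$-store obtained by pushing the letters of $R$ on $u$. A sequence
of frames is then a $(k-1)$-store. If $k=2$, a frame is just a record, and we
identify the sequence $R_1,\dots,R_l$ with the $1$-store $\bot R_1\cdots R_l$.

To \emph{erase} the top record is to apply $\pop_1$ until one $\#$ has been
removed. To \emph{drop} the top frame is to apply $\pop_{k-1}$ if $k\geq3$, and
to erase the top record if $k=2$. Dropping also works when only a nonempty
prefix of the top record is left.

\zero\ writes a record by pushing letters of his choice. The finite control
forces the result to be a record, with content in a prescribed regular language
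and with an agenda for a prescribed state as its last letter. Nothing is
checked about the counters.

\zero\ begins by writing a record with content in $K_{\st{init}}$ and a marked
agenda for $z_0$, and he performs $\push_k$. Then he repeats the following,
where $\tau\in T$ is the topmost letter.
\begin{enumerate}
\item If the list $\tau$ is not empty, let $\delta$ be its first instruction.
 \begin{enumerate}
 \item He removes $\delta$ from the list by rewriting $\tau$, keeping the mark
 if there is one.
 \item If $k\geq3$, he performs $\push_{k-1}$ and erases the top record. This
 exposes a copy of the store of $M$. He makes the store test of $\delta$ and
 applies $\theta_\delta$. If either fails, he is stuck.
 \item He writes a record with content in $K_\delta$ and an unmarked agenda
 for the target state of $\delta$.
 \item He performs $\push_k$.
 \end{enumerate}
\item If $\tau$ is empty and unmarked, he drops the top frame.
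\item If $\tau$ is empty and marked, he moves to the state $\st{done}\in Q_1$.
\end{enumerate}
This phase never uses $\pop_k$. So each $\push_k$ leaves behind a snapshot of
the current sequence of frames, which is still there when $\st{done}$ is
reached.

\begin{definition}
A \emph{draft} is a finite tree in which each node $v$ carries a state $z_v$ of
$M$, a store $u_v$ of $M$ and a record $R_v$, subject to the following.
\begin{itemize}
\item The last letter of $R_v$ is an agenda for $z_v$. It is marked iff $v$ is
the root.
\item The root carries $z_0$, the initial store of $M$, and a record with
content in $K_{\st{init}}$.
\item A node $v$ has one child $v'$ for each instruction $\delta$ of its
agenda. The store $u_v$ passes the test of $\delta$, we have
$u_{v'}=\theta_\delta(u_v)$, the state $z_{v'}$ is the target of $\delta$, and
the content of $R_{v'}$ is in $K_\delta$.
\end{itemize}
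The draft is \emph{correct} if all its records are proper, and the old track of
each node other than the root equals the new track of its parent.
\end{definition}

\begin{lemma}\label{lem:draft}
$M$ accepts $x$ iff there is a correct draft.
\end{lemma}

\begin{proof}
In a correct draft, label each node $v$ by its new track and by $u_v$. The root
gets the initial configuration, because its record is proper and has content in
$K_{\st{init}}$. The label of the child for $\delta$ results from the label of
its parent by $\delta$. So we have an accepting computation tree.

Conversely, take an accepting computation tree with tapes of length $N$. Give
each node the proper record whose new track is its tape configuration, whose
old track is that of its parent (arbitrary at the root), and whose agenda is
the one used at this node. This is a correct draft.\qed
\end{proof}

A \emph{view} of a node $v$ is the sequence of frames along the path from the
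root to $v$, where instructions may have been removed from the agendas. Such
removals affect neither the tracks of a record nor its properness.

\begin{lemma}\label{lem:trav}
Every play up to $\st{done}$ determines a draft, and every draft arises in this
way. When $\st{done}$ is reached, each element of the $k$-store is a view of
some node, and each node has a view among these elements.
\end{lemma}

\begin{proof}
Take a node for each record written. The parent of a node created in step~1 is
the node whose frame was on top when that step began. By induction on the
number of iterations, the top $(k-1)$-store at the start of each iteration is a
view of some node, and each agenda in it lists the instructions whose children
have not yet been created. Indeed, step~1 adds the frame of the next child.
Since $\theta_\delta$ has level at most $k-2$, it acts only on the new frame.
Step~2 returns to the parent.

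A frame is dropped, and the traversal ends, only when the agenda on top is
empty. So at $\st{done}$ every node has all its children, and the tree is a
draft. Conversely, \zero\ produces a given draft by writing its records in
depth first order. Finally, $\push_k$ is performed exactly after the creation
of each node. So the final store consists of one view of each node, followed by
another view of the root.\qed
\end{proof}

\subsection{The Challenge}

From $\st{done}$, which is never entered again, \one\ moves to a state where he
may apply $\pop_k$ any number of times. In this way he selects a view of a node
$v$. Then he chooses one of two tests.

\paragraph{Testing a record.}
He moves to a state $\st{audit}$, in which he may pop any number of letters
other than $\#$. Then he chooses a pattern of $\Pi_x$ and checks, by popping,
that the topmost letters match it. If they do, he moves to $\st{lose}\in Q_2$,
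a state of \zero\ without rules. If they do not, he is stuck.

\paragraph{Testing an edge.}
This test is available only if the topmost letter is unmarked, that is, if $v$
is not the root. \one\ pops letters other than $\#$ and stops on a cell
$\sigma$, whose old letter is kept in the control state. He performs $\push_k$
and drops the top frame, which exposes the record of the parent. Again he pops
letters other than $\#$ and stops on a cell $\sigma'$. If the new letter of
$\sigma'$ differs from the old letter of $\sigma$, he moves to
$\st{defend}\in Q_2$. Otherwise he is stuck.

\medskip
In the state $\st{defend}$, the two topmost $(k-1)$-stores end with the chosen
cells and their counters. Omitting inner brackets, the store is
\[
 \cdots\ [\,\cdots\ \ell\,\sigma\,]\ [\,\cdots\ \ell'\sigma'\,]\ .
\]
Nothing has forced \one\ to choose the same position twice, and \zero\ may now
show that he did not. \zero\ chooses $j\in\{1,\dots,n\}$ and $b\in B$. He pops
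$j$ letters and checks that $b$ is on top. Then he performs $\pop_k$, pops $j$
letters and checks that $\bar b$ is on top. If both checks succeed he enters
$\st{goal}$, and otherwise he is stuck. When $\ell$ and $\ell'$ have length
$n$, he can reach $\st{goal}$ iff $\ell\neq\ell'$.

Apart from one $\push_k$ and a bounded number of $\st{skip}$ moves, \one\ only
pops. So no play stays in $Q_1$ forever.

\begin{lemma}\label{lem:chal}
After a play up to $\st{done}$, \zero\ wins the rest of the game iff the draft
is correct.
\end{lemma}

\begin{proof}
In the state $\st{audit}$, the top $1$-store ends with a nonempty prefix of the
selected record, and \one\ can obtain any such prefix. A pattern cannot extend
below the $\#$ of this record, since $\#$ is allowed only at its leftmost
position. So by Lemma~\ref{lem:pat}, the test of a record can lead to
$\st{lose}$ iff that record is not proper.

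Suppose that the draft is correct. Then $\st{lose}$ cannot be reached. If \one\
reaches $\st{defend}$, the old letter of $\sigma$ differs from the new letter
of $\sigma'$. The two tracks concerned are equal, so the cells are at different
positions. Both records are proper, so $\ell\neq\ell'$ and \zero\ wins. In all
other plays \one\ gets stuck.

Suppose that the draft is not correct. By Lemma~\ref{lem:trav}, \one\ can
select any node. If some record is not proper, he tests it and wins. Otherwise
all records are proper, and the old track of some node differs at some position
$i$ from the new track of its parent. He tests this edge and chooses cell $i$
in both records. Then $\ell=\ell'$, and \zero\ gets stuck.\qed
\end{proof}

By Lemmas~\ref{lem:draft}, \ref{lem:trav} and~\ref{lem:chal}, \zero\ wins the
game iff $M$ accepts $x$. Only the checking of patterns and the phase $Q_2$
depend on $x$, and both can be built in polynomial time. We have proved:

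\begin{theorem}\label{thm:low}
For every $k\geq2$, reachability games on $k$-HPDS with at most two
alternations are $k$-\EXPTIME\ hard.
\end{theorem}

\section{Model Checking EF}\label{sec:ef}

The formulas of EF are built from atomic propositions by Boolean connectives
and two modalities. Propositions denote sets of control states. The formula
$\EX\,\varphi$ holds in a configuration if $\varphi$ holds in some successor,
and $\EF\,\varphi$ holds if $\varphi$ holds in some configuration reachable in
zero or more steps. We write $\AG$ for $\neg\EF\neg$. The model checking
problem asks whether a formula holds in the initial configuration. It is in
$k$-\EXPTIME\ over $k$-HPDS, because EF is a fragment of the
$\mu$-calculus~\cite{Cac}.

\paragraph{A fixed formula.}
Let the proposition $\st{ask}$ denote $\{\st{lose},\st{defend}\}$, the set of
states through which $Q_2$ is entered, and let
\[
 \varphi\ =\ \EF\big(\st{done}\wedge\AG(\st{ask}\rightarrow\EF\,\st{goal})\big)\ .
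\]
No play stays in $Q_1$ forever, and \one\ loses those that end there. So
\zero\ wins from $\st{done}$ iff he can reach $\st{goal}$ from every reachable
configuration satisfying $\st{ask}$. Hence $H_x$ satisfies $\varphi$ iff $M$
accepts $x$.

\paragraph{A fixed system.}
We can instead move the dependence on $x$ into the formula. Remove from $H_x$
the part that checks patterns, and all of $Q_2$ except the state
$\st{defend}$. Add a state $\st{back}$ and states $\st{read}_\gamma$ for
$\gamma\in\Gamma$. For all $\gamma\in\Gamma$ add the rules
\[
 (\st{defend},\gamma,\st{back},\pop_k)
 \qquad\mbox{and}\qquad
 (p,\gamma,\st{read}_\gamma,\pop_1)\ ,
\]
where $p$ is $\st{audit}$, $\st{defend}$, $\st{back}$ or any
$\st{read}_{\gamma'}$. The resulting system $H$ depends only on $M$. For a
pattern $\pi$ define a formula $\langle\pi\rangle$ by
\[
 \langle\eps\rangle=\mathit{true}\ ,\qquad
 \langle\pi A'\rangle=
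 \EX\Big(\langle\pi\rangle\wedge\bigvee_{\gamma\in A'}\st{read}_\gamma\Big)
 \quad\mbox{for }A'\subseteq\Gamma\ .
\]
Every record lies above at least one other letter, so all its letters can be
popped. Hence, in the states $\st{audit}$, $\st{defend}$ and $\st{back}$ and for
the patterns used below, $\langle\pi\rangle$ says that the topmost letters
match $\pi$. Put
\begin{align*}
 \alpha_x&=\bigwedge_{\pi\in\Pi_x}\neg\langle\pi\rangle\ ,\\
 \beta_x&=\bigvee_{b\in B,\ 0\leq j<n}\Big(\langle b\,B^jC\rangle\wedge
   \EX\big(\st{back}\wedge\langle\bar b\,B^jC\rangle\big)\Big)\ ,\\
 \psi_x&=\EF\Big(\st{done}\wedge\AG\big((\st{audit}\rightarrow\alpha_x)\wedge
   (\st{defend}\rightarrow\beta_x)\big)\Big)\ .
\end{align*}
The formula $\alpha_x$ holds at $\st{audit}$ iff no pattern check of $H_x$
started on the current store leads to $\st{lose}$. The formula $\beta_x$ holds
at $\st{defend}$ iff \zero\ can reach $\st{goal}$ in $H_x$, provided the two
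counters have length $n$. So the proof of Lemma~\ref{lem:chal} shows that the
$\AG$ subformula holds at $\st{done}$ iff the draft is correct. Thus $H$
satisfies $\psi_x$ iff $M$ accepts $x$, and $\psi_x$ can be built in polynomial
time.

\begin{theorem}\label{thm:ef}
For every $k\geq2$, model checking EF over $k$-HPDS is $k$-\EXPTIME\ complete.
It is hard for the fixed formula $\varphi$. There is also a fixed $k$-HPDS over
which it is hard, with formulas that use $\EX$ and only two other modalities.
\end{theorem}

Collapsible pushdown systems of level $k$ include the $k$-HPDS, and their
parity games and $\mu$-calculus model checking are in
$k$-\EXPTIME~\cite{HMOS,BCHMOS}. This gives:

\begin{corollary}
For every $k\geq2$, EF model checking and reachability games with at most two
alternations are $k$-\EXPTIME\ complete over collapsible pushdown systems of
level $k$.
\end{corollary}

\section{Games with One Alternation}\label{sec:up}

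In general, removing one level from a game costs an exponential. We show that
with one alternation, two levels can be removed for a single exponential.

All games in this section are parity games over the same alphabet. A game of
level $m$ \emph{defines} a set $U$ of $m$-stores if it has a designated state
$g$ such that \zero\ wins from $(g,u)$ exactly when $u\in U$. One game can
define many sets, through different states. Complements are obtained by adding
a dual copy of the game, with the players exchanged and the priorities
increased by one. A union or an intersection needs one more state.

\subsection{Removing a Level: Two Players}

Let $G$ be a game of level $m\geq1$ and let $W$ be a set of its states. In the
\emph{conditional game} $G[W]$, the operation $\pop_m$ may also be applied to a
store of length one. This ends the play, and \zero\ wins iff the new state is
in $W$. For an $(m-1)$-store $u$, let
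\[
 W\cdot u=\{g:\mbox{\zero\ wins }G[W]\mbox{ from }(g,[u])\}\ .
\]
We use the reduction of Walukiewicz~\cite{Wal01}, in the form given for
conditional games and higher levels by Carayol, Hague, Meyer, Ong and Serre.

\begin{theorem}[\cite{CHMOS}]\label{thm:red}
From a game $G$ of level $m\geq1$ one can construct, in time $2^{|G|^{O(1)}}$,
a game of level $m-1$ that defines the set $\{u:g\in W\cdot u\}$ for every
state $g$ and every set of states $W$.
\end{theorem}

By taking Boolean combinations we can define, within the same bound, all the
sets $\{u:W\cdot u=W'\}$.

For an $m$-store $t$, let $W(t)$ be the set of states $g$ such that \zero\ wins
$G$ from $(g,t)$. A play from $t[u]$ does not depend on $t$ until the store
becomes $t$, and the parity condition ignores finite prefixes. Therefore
$W(t[u])=W(t)\cdot u$. To cover stores of length one, we may assume that each
$\pop_m$ rule has a target state of its own, by inserting a $\st{skip}$ move
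after it. Let $W_\eps$ be the set of targets of the $\pop_m$ rules of \one. In
$G[W_\eps]$, a player who empties the store loses at once, so these additional
moves do not change the winner. Altogether,
\begin{equation}\label{eq:W}
 W([u_1]\cdots[u_l])=(\cdots(W_\eps\cdot u_1)\cdots)\cdot u_l\ .
\end{equation}

\subsection{Removing a Level: One Player}

A system with one player can be turned into a game one level lower at only
polynomial cost~\cite{Eng,BCHMOS}. We need a version with infinite paths and
with tests on the whole store, so we give the proof.

\begin{definition}
A \emph{guarded system} of level $m\geq1$ is an $m$-HPDS with priorities,
together with a finite set $D$, an element $d_\eps\in D$, a map
$(d,u)\mapsto d\cdot u\in D$ defined for $d\in D$ and $(m-1)$-stores $u$, and a
subset of $D$ for each rule, called its \emph{guard}. The \emph{type} of a
store $[u_1]\cdots[u_l]$ is $(\cdots(d_\eps\cdot u_1)\cdots)\cdot u_l$. A rule
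can be used only if the type of the current store is in its guard.
\end{definition}

An ordinary HPDS is the case $|D|=1$. Given a guarded system $S$ and $d\in D$,
let $S^d$ be the variant in which types are computed starting from $d$, and in
which $\pop_m$ may produce the empty store $\eps$, where the path ends. Thus
$S^d$ describes the behaviour of $S$ above a store of type $d$. We consider two
families of sets of $(m-1)$-stores.
\begin{itemize}
\item $u\in\Ret(d,p,r,c)$ if $S^d$ has a path from $(p,[u])$ to $(r,\eps)$ whose
least priority, not counting the last configuration, is $c$.
\item $u\in\Inf(d,p)$ if $S^d$ has an even infinite path from $(p,[u])$.
\end{itemize}

Consider a finite or infinite path that starts with a store of length one and
never empties it. Call a position \emph{low} if no later store is shorter. The
first position is low, and so is the last one if there is one. The move made
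from a low position is not $\pop_m$. So the path is cut by its low positions
into \emph{segments} of three kinds:
\begin{description}
\item[(a)] one operation of level less than $m$;
\item[(b)] one $\push_m$ that is never undone;
\item[(c)] one $\push_m$, followed by a path up to the matching $\pop_m$, which
restores the store.
\end{description}

\begin{lemma}\label{lem:one}
Let $S$ be a guarded system of level $m\geq1$, and let $G_D$ be a game of level
$m-1$ that defines all sets $\{u:d\cdot u=d'\}$. In time polynomial in
$|S|+|D|+|G_D|$ one can construct a game of level $m-1$ that defines all sets
$\Ret(d,p,r,c)$ and $\Inf(d,p)$.
\end{lemma}

\begin{proof}
Split a path to $\eps$ after its first move and, if that move is $\push_m$,
also after the matching $\pop_m$. This shows that the sets $\Ret$ are the least
ones closed under the following clauses. In each clause,
$(p,\gamma,p',\theta)$ is a rule, $\gamma$ is the topmost letter of $u$, and
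$d'=d\cdot u$ is in the guard of the rule.
\begin{itemize}
\item If $\theta=\pop_m$, then $u\in\Ret(d,p,p',\Omega(p))$.
\item If $\theta$ has level less than $m$ and $\theta(u)\in\Ret(d,p',r,c)$,
then\\ $u\in\Ret(d,p,r,\min(\Omega(p),c))$.
\item If $\theta=\push_m$, $u\in\Ret(d',p',r',c')$ and $u\in\Ret(d,r',r,c)$,
then\\ $u\in\Ret(d,p,r,\min(\Omega(p),c',c))$.
\end{itemize}
The game has a state for each set $\Ret(\cdots)$, in which \zero\ claims that
the current store $u$ belongs to this set. He chooses a rule for the topmost
letter, an element $d'$ of its guard, and values for the other parameters of a
clause that has his claim as conclusion. There are polynomially many choices.
\one\ then either disputes $d\cdot u=d'$, and the play moves to $G_D$ for good,
or selects a premise, which becomes the new claim. In the second clause it is
\zero\ who then applies $\theta$, so that he loses if $\theta(u)$ is undefined.
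All the new states have priority~$1$.

If the claim is true, \zero\ wins by following a finite derivation. If it is
false, then after each choice of \zero\ the equation or some premise fails, and
\one\ selects it. The play then enters $G_D$ at a position losing for \zero, or
\zero\ gets stuck, or it sees priority~$1$ forever. So the sets $\Ret$ are
defined correctly.

For the sets $\Inf$, describe a low position by the triple $(d,p,u)$, where $p$
is the state, $u$ is the top element, and $d$ is the type of what lies below
$u$. Take a rule and $d'$ as above. A segment that begins with this rule leads
from $(d,p,u)$
\begin{description}
\item[(a)] to $(d,p',\theta(u))$, with least priority $\Omega(p)$;
\item[(b)] to $(d',p',u)$, with least priority $\Omega(p)$;
\item[(c)] to $(d,r,u)$, with least priority $\min(\Omega(p),c)$, where
$u\in\Ret(d',p',r,c)$.
\end{description}
Here the last configuration of a segment is counted with the next one. Every
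infinite path gives an infinite sequence of such steps. Conversely, every such
sequence expands to an infinite path. In both directions the least priority
seen infinitely often is preserved.

So we add a state for each pair $(d,p)$, in which \zero\ announces a step with
all its parameters. \one\ may dispute $d\cdot u=d'$ or, in case~(c), the
membership in $\Ret$. The play then moves for good to the part of the game
already built. Otherwise \zero\ carries out the step, passing through a state
with the priority of the step. The other added states get a priority larger
than those of $S$. A false announcement loses for \zero, and disputing a true
one loses for \one. Hence the state $(d,p)$ defines $\Inf(d,p)$.\qed
\end{proof}

\subsection{The Algorithm}

We use the upper bound of~\cite{Cac}: a game $G$ of level $j\geq1$ can be solved
in time $\Tower(j,|G|^{O(1)})$. A game of level~$0$ is finite and can be solved
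in quasipolynomial time~\cite{CJKLS}.

\begin{proposition}\label{pro:up}
For every $k\geq2$, parity games on $k$-HPDS with at most one alternation can
be solved in $(k-1)$-\EXPTIME.
\end{proposition}

\begin{proof}
By deleting or merging phases and, if necessary, passing to the dual game, we
may assume that $p_0\in Q_0$, that $Q_0$ belongs to \zero, and that $Q_1$,
which may be empty, belongs to \one. We may also assume that all rules from
$Q_0$ to $Q_1$ perform $\st{skip}$. Then \zero\ wins iff one of the following
holds:
\begin{description}
\item[(i)] some even infinite path from $(p_0,\bot_k)$ stays in $Q_0$;
\item[(ii)] some path from $(p_0,\bot_k)$ enters $Q_1$ at a configuration from
which \one\ does not win.
\end{description}

\paragraph{Step 1: summaries.}
Regard each phase as a separate $k$-HPDS, and increase the priorities in $Q_1$
by one. Thus \one\ wins from a configuration in $Q_1$ iff an even infinite path
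starts there. Apply Lemma~\ref{lem:one} to both systems, with $m=k$ and
$|D|=1$. We omit $d$ and write $\Ret(p,r)=\bigcup_c\Ret(p,r,c)$. We obtain a
game $G$ of level $k-1$ and of \emph{polynomial} size that defines all sets
$\Inf(p)$, and all sets $\Ret(p,r)$ with $p$ and $r$ in the same phase.
Condition~(i) says that $\bot_{k-1}\in\Inf(p_0)$, so it can be decided in
$(k-1)$-\EXPTIME.

For a $(k-1)$-store $t$, let $W(t)$ be as in~(\ref{eq:W}), for this game $G$.
It tells us to which of the sets $\Ret$ and $\Inf$ the store $t$ belongs. For a
$k$-store $s$, let $X(s)$ be the set of $q\in Q_1$ such that \one\ wins from
$(q,s)$, and put $X(\eps)=\emptyset$. An infinite path from $s[t]$ either stays
above $s$ or comes down to $s$. Hence
\[
 X(s[t])=\{q\in Q_1: t\in\Inf(q),\mbox{ or }t\in\Ret(q,r)
 \mbox{ for some }r\in X(s)\}\ .
\]
Thus $X(s[t])=F(X(s),W(t))$ for a function $F$ computable in polynomial time.

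\paragraph{Step 2: removing level $k$.}
We build a guarded system $S$ of level $k-1$. Its set $D$ consists of all sets
of states of $G$, with $d_\eps=W_\eps$ and the map $(W,u)\mapsto W\cdot u$.
By~(\ref{eq:W}), the type of a store $t$ is $W(t)$. The states of $S$ are the
pairs $(p,X)$ with $p\in Q_0$ and $X\subseteq Q_1$, of priority~$1$, and a
state $\st{accept}$, of priority~$0$, which only has a loop.

For each rule $(p,\gamma,p',\theta)$ of the original game with $p\in Q_0$, each
$X\subseteq Q_1$ and each $W\in D$, the system $S$ has the following rules from
$(p,X)$, with topmost letter $\gamma$ and guard $\{W\}$:
\begin{description}
\item[(a)] if $p'\in Q_0$ and $\theta$ has level less than $k$: apply $\theta$
and go to $(p',X)$;
\item[(b)] if $\theta=\push_k$: go to $(p',F(X,W))$;
\item[(c)] if $\theta=\push_k$: go to $(r,X)$, for each $r\in Q_0$ such that
$W$ contains the state defining $\Ret(p',r)$;
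\item[(d)] if $p'\in Q_1\setminus F(X,W)$: go to $\st{accept}$.
\end{description}
The rules (b), (c) and (d) perform $\st{skip}$.

We claim that $((p,X),t)$ is reachable in $S$ from
$((p_0,\emptyset),\bot_{k-1})$ iff there is a possibly empty $s$, with
$X(s)=X$, such that $(p,s[t])$ is reachable from $(p_0,\bot_k)$ within $Q_0$.
From left to right, use induction on the path of $S$. A rule~(a) is matched by
the same move. A rule~(b) is matched by $\push_k$, which replaces $s$ by
$s[t]$. A rule~(c) is matched by $\push_k$ followed by a path witnessing
$t\in\Ret(p',r)$. From right to left, cut the given finite path into segments,
and replace each segment by the rule of the same kind.

By the claim and the rules~(d), condition~(ii) holds iff $S$ can reach
$\st{accept}$. Equivalently, $\bot_{k-2}\in\Inf(W_\eps,(p_0,\emptyset))$, where
$\Inf$ now refers to $S$.

\paragraph{Step 3: removing level $k-1$.}
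Both $S$ and $D$ have exponential size. As $G$ has polynomial size,
Theorem~\ref{thm:red} provides a game $G_D$ of level $k-2$, also of exponential
size, that defines all sets $\{u:W\cdot u=W'\}$. Apply Lemma~\ref{lem:one} to
$S$ and $G_D$, with $m=k-1$. In exponential time overall, we get a game of
level $k-2$ that \zero\ wins iff (ii) holds. For $k\geq3$ we solve it in time
$(k-2)$-fold exponential in its size, and for $k=2$ in time quasipolynomial in
its size. In both cases the total time is $(k-1)$-fold exponential.\qed
\end{proof}

Reachability in a $k$-HPDS is a game without alternation, and it is
$(k-1)$-\EXPTIME\ hard~\cite{Eng}. Combining this with
Proposition~\ref{pro:up}, Theorem~\ref{thm:low} and the upper bound
of~\cite{Cac}, we obtain the complete classification.

\begin{theorem}
Let $k\geq2$ and $a\geq0$. Reachability games and parity games on $k$-HPDS with
at most $a$ alternations are $(k-1)$-\EXPTIME\ complete if $a\leq1$, and
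$k$-\EXPTIME\ complete if $a\geq2$.
\end{theorem}

\section{Conclusion}

From level $2$ on, the whole exponential that separates games from plain
reachability appears at the second alternation. For the same reason EF is as
hard as the full $\mu$-calculus at these levels. Two questions are not settled
here. Our algorithm for one alternation does not cover collapsible systems,
where one move can remove many elements of the store. Our lower bound uses
control states, so it does not determine the complexity of EF over the systems
with a single control state, which are also studied in~\cite{HT}.

\end{document}
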